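# A Short Moment Proof of Eigenvalue Preservation under Gaussian Projection of Data with Low Effective Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives an elementary proof of the eigenvalue bound of Pham, Venkatesh, Lazarescu and Budhaditya, which underlies anomaly detection in compressed data. The bound says that a Gaussian projection to $M$ dimensions moves the $K$ principal eigenvalues of a covariance matrix by at most $4\sqrt2\,\lambda_1\big(\sqrt{K/M}+\sqrt{2\ln(1/\delta)/M}\big)$, with probability at least $1-\delta$. We prove it, with the same constant, when $K\le M$, $\delta\ge e^{-M}$, and the principal eigenvalues carry at least 75% of the energy. These conditions are weaker than those used in the original derivation, and without some condition on the energy and on $\delta$ the bound is false. The proof multiplies the error matrix by one independent Gaussian vector and estimates one moment. It uses no net, chaining, Gaussian comparison theorem or concentration inequality. It also gives an explicit bound in terms of the effective rank for every covariance matrix and every $\delta$.

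**Keywords** random projection · spectral methods · effective rank · Gaussian moments · anomaly detection

## 1 Introduction

Spectral anomaly detectors are calibrated from the eigenvalues of a covariance matrix. In a large network the complete data may be out of reach, and only a random projection of it is available. One then needs to know how far the projection moves the eigenvalues.

Let $\mathbf X\in\mathbb R^{N\times L}$ hold the readings of $N$ sensors at $L$ times. Pham et al. [12] study two ways of compressing it with a Gaussian matrix $\mathbf\Phi$ that has $M$ rows.

*Case 1:* The sensors are mixed, and $\mathbf\Phi\mathbf X$ is observed.

*Case 2:* The time instances are mixed, and $\mathbf X\mathbf\Phi^T$ is observed.

Their main theorem [12, Theorem 1] compares the eigenvalues $\lambda_i$ of the complete data with the eigenvalues $\xi_i$ of the compressed data. It asserts that, with probability at least $1-\delta$,

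$$|\lambda_i-\xi_i|\le 4\sqrt2\,\lambda_1\Delta\quad(i=1,\dots,K),\qquad \Delta=\sqrt{\frac KM}+\sqrt{\frac{2\ln(1/\delta)}{M}},\tag{1}$$

where $K<M$ is the number of principal components. Two further assumptions enter in their proof. The residual eigenvalues are treated as zero [12, Eq. (19)], and $\Delta$ is taken to be small. In particular, the division by $1-2\Delta$ in [12, Eq. (47)] needs $\Delta<1/2$.

Our contributions are as follows.

- We give a short, self-contained proof of (1) for $K\le M$ and $\delta\ge e^{-M}$, when the principal eigenvalues carry at least 75% of the energy (Theorem 1). This includes the whole setting of the original proof. It also includes the 90% energy rule by which [12] chooses $K$ in practice.
- The same argument bounds the change in all eigenvalues in terms of the effective rank, with no restriction on the spectrum or on $\delta$ (Theorem 2).
- We show that neither the energy condition nor the lower bound on $\delta$ can simply be deleted (Proposition 1).

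The proof rests on the fact that a Gaussian vector $\mathbf g$ has a standard normal component along every direction, including the worst direction of a matrix $\mathbf A$. Moments of $\|\mathbf A\mathbf g\|$ therefore control moments of $\|\mathbf A\|$, and no supremum over directions has to be estimated. The novelty is in the proof, since bounds of this order are already known.

Section 2 reviews earlier proofs and credits the ideas we use. Section 3 fixes notation, Section 4 states and discusses the results, and Section 5 concludes. The proofs of the theorems follow in the appendices.

## 2 Related Work

Bounds such as (1) reduce to estimating the error of a Gaussian sample covariance matrix. This reduction is standard, and Ding and Kolaczyk [5] use it for compressed anomaly detection. Three approaches to that error are established.

The first is *Gaussian comparison*. For data of rank $K$, a bound of the form (1) follows in a few lines from the singular value estimates of Davidson and Szarek [4, Theorem II.13]. The difficulty then lies in the quoted estimates, which rest on Gordon's comparison theorem and Gaussian concentration. The proof in [12] quotes such estimates and adds two applications of an invariant subspace theorem. For general spectra, van Handel [8] bounds the expected error by the Slepian–Fernique inequality. Han [7] obtains the optimal leading constants from the Gaussian min-max theorem.

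The second is *discretization*. The textbook argument [13, Theorem 4.6.1] combines a volume bound for a net, an approximation lemma, a scalar tail inequality and a union bound. It is elementary, but its cost depends on the rank, so it needs a further step once the residual eigenvalues are nonzero. Koltchinskii and Lounici [10] obtain the correct dependence on the effective rank by generic chaining. Cohen, Nelson and Woodruff [2] pass from rank to effective rank by a block decomposition.

The third is the *variational method* of Zhivotovskiy [14], the simplest self-contained treatment of general spectra that we know. It uses entropy duality, truncated Gaussian measures and a sub-exponential moment generating function bound. It covers sub-Gaussian data, but its stated constant is too large to give (1).

Our argument borrows two known devices. Detecting the norm of a matrix with a random vector goes back to Dixon [6], and bounding a maximum by a high moment is developed by Barvinok [1]. The closest work in method is that of Dartois and McKenna [3], who use such moment bounds for the injective norm of random tensors. The second device is Gaussian decoupling by a rotation, as in Levina and Vershynin [11, Lemma 3.2]. We apply the first device to the centered covariance error, at a moment order set by the effective rank, and we need the second in only one coordinate. We have not found this combination in the literature. Both devices are proved below in the form we need.

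## 3 Background

### 3.1 Complete and Compressed Spectra

Let $\mathbf\Sigma\ne\mathbf 0$ be a fixed positive semidefinite $N\times N$ matrix. In the application, $\mathbf\Sigma=\mathbf X\mathbf X^T/L$. As in the proof in [12], $\mathbf\Phi\in\mathbb R^{M\times N}$ has independent centered Gaussian entries of variance $1/M$.

We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\mathbf\Sigma$ and $\xi_1\ge\xi_2\ge\cdots$ for those of $\mathbf\Phi\mathbf\Sigma\mathbf\Phi^T$, and we pad both lists with zeros. The *energy* is $\operatorname{tr}\mathbf\Sigma$, and the *effective rank* is

$$r=\operatorname{tr}\mathbf\Sigma/\lambda_1 .$$

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. We use Weyl's inequality [9, Section 4.3]: the $i$th largest eigenvalues of two symmetric matrices differ by at most the norm of their difference.

### 3.2 Gaussian Moments

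For an integer $q\ge1$ and a random variable $W\ge0$, put $[W]_q=(\mathsf E\,W^q)^{1/q}$. Let $\mu_q=[\gamma^2]_q$, where $\gamma$ is standard normal. We need two classical estimates, proved in the last appendix.

**Lemma 1** *If $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf C)$ and $\|\mathbf C\|\le1$, then $[\|\mathbf z\|^2]_q\le\operatorname{tr}\mathbf C+q-1$. Moreover, $\mu_q\ge2q/e$.*

## 4 Main Results

### 4.1 Theoretical analysis

#### 4.1.1 Case 1: Mixing the sensors

The compressed covariance matrix is $\mathbf\Phi\mathbf\Sigma\mathbf\Phi^T$. The first result is the main theorem of [12], with its assumptions made quantitative.

**Theorem 1** *Suppose that $1\le K\le M$, that $e^{-M}\le\delta<1$, and that $\lambda_1+\dots+\lambda_K\ge\frac34\operatorname{tr}\mathbf\Sigma$. Then, with probability at least $1-\delta$,*

$$|\lambda_i-\xi_i|\le4\sqrt2\,\lambda_1\left(\sqrt{\frac KM}+\sqrt{\frac{2\ln(1/\delta)}M}\right)\quad\text{for all } i=1,\dots,K.$$

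It follows by arithmetic from the next bound, which has no side conditions.

**Theorem 2** *For every $\mathbf\Sigma$ as above, every $M\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_i|\lambda_i-\xi_i|\le\lambda_1\sqrt{27\,u(1+u)},\qquad u=\frac{r+2\ln(1/\delta)}{2M}.\tag{2}$$

#### 4.1.2 Case 2: Mixing the time instances

Here $\mathbf\Phi$ is $M\times L$ and $\mathbf Y=\mathbf X\mathbf\Phi^T$. The nonzero eigenvalues of $\mathbf Y\mathbf Y^T/L$ are those of $\mathbf\Phi(\mathbf X^T\mathbf X/L)\mathbf\Phi^T$. The nonzero eigenvalues of $\mathbf X^T\mathbf X/L$ are those of $\mathbf X\mathbf X^T/L$. Applied to $\mathbf X^T\mathbf X/L$, both theorems therefore hold in this case under the same hypotheses.

### 4.2 Justification of the Hypotheses

If the residual eigenvalues vanish and $\Delta<1/2$, then the principal eigenvalues carry all the energy, $K<M/4$ and $\delta>e^{-M/8}$. Theorem 1 thus covers every case treated by the derivation in [12]. Read with no restrictions at all, however, (1) is false.

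**Proposition 1**

*(a) Fix $1\le K<M$ and $\delta,\varepsilon\in(0,1)$. Let $\mathbf\Sigma$ be diagonal, with $K$ entries equal to $1$ and $N-K$ equal to $\varepsilon$. The probability that (1) holds tends to $0$ as $N\to\infty$.*

*(b) Let $\mathbf\Sigma=\operatorname{diag}(1,0,\dots,0)$, $K=1$, $M\ge2$ and $\delta=e^{-25M}$. Then (1) fails with probability greater than $\delta$.*

*Proof* (a) The largest eigenvalue is at least the first diagonal entry, so $\xi_1\ge\varepsilon\sum_{j=1}^N\phi_{1j}^2$. This tends to infinity in probability, while the bound in (1) does not depend on $N$.

(b) The bound in (1) is at most $4+40=44$, and $M\xi_1$ has the $\chi^2_M$ law. Hence the failure probability is at least

$$\Pr(\xi_1>45)\ge\Pr(\chi^2_2>45M)=e^{-45M/2}>\delta.\qquad\square$$

Part (a) shows that it is not enough for each residual eigenvalue to be small. Their sum must be controlled, and an energy rule does this.

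### 4.3 Discussion

The argument can be short and still reach the constant $4\sqrt2$ for two reasons.

- Replacing the worst direction by a Gaussian vector costs the factor $(r+q-1)/\mu_q$ at moment order $q$. This is at most $3e/2$ once $q\ge r/2$. The ambient dimension never enters, so the residual eigenvalues need no separate treatment.
- For a fixed test vector $\mathbf v$, the error is already decoupled in every direction orthogonal to $\mathbf\Sigma\mathbf v$. The usual loss from decoupling is paid in a single coordinate.

The thresholds 75% and $e^{-M}$ are not optimized. For $\delta<e^{-M}$, where the bound in (1) exceeds $8\lambda_1$, we assert only (2). For data of rank exactly $K$, the estimates in [4] give better constants and extend (1) to somewhat smaller $\delta$. Our proof is specific to Gaussian projections. We make no claim about the separate false alarm bound in [12].

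## 5 Conclusions

We have proved the eigenvalue bound of [12], with its original constant, for $K\le M$, $\delta\ge e^{-M}$ and at least 75% principal energy. Apart from Weyl's inequality and basic properties of Gaussian vectors, the proof uses only the inequalities of Jensen, Minkowski and Markov and elementary calculus. The same computation gives an explicit effective rank bound for every spectrum and every confidence level.

## Proof of Theorem 1

Put $a=\sqrt{K/M}\le1$ and $b=\sqrt{2\ln(1/\delta)/M}\le\sqrt2$. The energy condition gives $r\le4K/3$, so $u\le\frac23a^2+\frac12b^2$. Therefore

$$27u(1+u)\le18a^2+\tfrac{27}2b^2+12a^4+18a^2b^2+\tfrac{27}4b^4\le30a^2+18\sqrt2\,ab+27b^2\le32(a+b)^2,$$

and Theorem 2 gives the claim. $\square$

## Proof of Theorem 2

Scale so that $\lambda_1=1$ and $\operatorname{tr}\mathbf\Sigma=r$. Define

$$\mathbf B=\mathbf\Phi\mathbf\Sigma^{1/2},\qquad\mathbf A=\mathbf B^T\mathbf B-\mathbf\Sigma .$$

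The rows of $\mathbf B$ are independent $\mathcal N(\mathbf 0,\mathbf\Sigma/M)$ vectors. The matrices $\mathbf B\mathbf B^T=\mathbf\Phi\mathbf\Sigma\mathbf\Phi^T$ and $\mathbf B^T\mathbf B=\mathbf\Sigma+\mathbf A$ have the same nonzero eigenvalues. By Weyl's inequality, $|\lambda_i-\xi_i|\le\|\mathbf A\|$ for all $i$. It remains to bound $\|\mathbf A\|$.

**Step 1: A fixed vector.** We show that, for every $\mathbf v\in\mathbb R^N$ and every integer $q\ge1$,

$$\big[\|\mathbf A\mathbf v\|^2\big]_q\le\frac{\mathbf v^T\mathbf\Sigma\mathbf v}{M^2}\,(M+q-1)\,(4\mu_q+r+q-1).\tag{3}$$

Let $\mathbf B'$ be an independent copy of $\mathbf B$, and put $\mathbf w=\mathbf B'^T\mathbf B\mathbf v$. Given $\mathbf B$, this vector is $\mathcal N(\mathbf 0,\|\mathbf B\mathbf v\|^2\mathbf\Sigma/M)$. The entries of $\mathbf B\mathbf v$ are independent centered Gaussians of variance $\mathbf v^T\mathbf\Sigma\mathbf v/M$. Hence

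$$\mathbf w\overset{d}{=}\frac{\sqrt{\mathbf v^T\mathbf\Sigma\mathbf v}}M\,\|\mathbf h\|\,\mathbf z,\qquad\mathbf h\sim\mathcal N(\mathbf 0,\mathbf I_M),\ \ \mathbf z\sim\mathcal N(\mathbf 0,\mathbf\Sigma)\ \text{ independent}.\tag{4}$$

Choose a unit vector $\mathbf n$ of which $\mathbf\Sigma\mathbf v$ is a multiple, and let $\mathbf P=\mathbf I-\mathbf n\mathbf n^T$. We compare the two components of $\mathbf A\mathbf v$ with those of $\mathbf w$.

*Orthogonal to $\mathbf n$.* Since $\mathbf P\mathbf\Sigma\mathbf v=\mathbf 0$, the jointly Gaussian arrays $\mathbf B\mathbf P$ and $\mathbf B\mathbf v$ are uncorrelated, and so independent. Thus

$$\mathbf P\mathbf A\mathbf v=(\mathbf B\mathbf P)^T\mathbf B\mathbf v\overset d=(\mathbf B'\mathbf P)^T\mathbf B\mathbf v=\mathbf P\mathbf w .$$

*Along $\mathbf n$.* We have $\mathsf E\,\mathbf B'^T\mathbf B'=\mathbf\Sigma$, and the pair $(\mathbf B+\mathbf B',\mathbf B-\mathbf B')/\sqrt2$ has the same law as $(\mathbf B,\mathbf B')$. Jensen's inequality, this rotation and Minkowski's inequality give, in turn,

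$$\mathsf E(\mathbf n^T\mathbf A\mathbf v)^{2q}\le\mathsf E\big(\mathbf n^T(\mathbf B^T\mathbf B-\mathbf B'^T\mathbf B')\mathbf v\big)^{2q}=\mathsf E\big(\mathbf n^T(\mathbf B'^T\mathbf B+\mathbf B^T\mathbf B')\mathbf v\big)^{2q}\le4^q\,\mathsf E(\mathbf n^T\mathbf w)^{2q}.$$

Now $\|\mathbf A\mathbf v\|^2=(\mathbf n^T\mathbf A\mathbf v)^2+\|\mathbf P\mathbf A\mathbf v\|^2$, so Minkowski's inequality and (4) yield

$$\big[\|\mathbf A\mathbf v\|^2\big]_q\le4\big[(\mathbf n^T\mathbf w)^2\big]_q+\big[\|\mathbf w\|^2\big]_q=\frac{\mathbf v^T\mathbf\Sigma\mathbf v}{M^2}\big[\|\mathbf h\|^2\big]_q\Big(4\big[(\mathbf n^T\mathbf z)^2\big]_q+\big[\|\mathbf z\|^2\big]_q\Big).$$

The variance of $\mathbf n^T\mathbf z$ is at most $1$, so Lemma 1 gives (3).

**Step 2: A random vector.** Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_N)$ be independent of $\mathbf\Phi$. For fixed $\mathbf A$, take a unit eigenvector $\mathbf p$ with eigenvalue $\pm\|\mathbf A\|$. Then $\|\mathbf A\mathbf g\|\ge\|\mathbf A\|\,|\mathbf p^T\mathbf g|$, and $\mathbf p^T\mathbf g$ is standard normal. Averaging over $\mathbf g$ and then over $\mathbf A$ gives

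$$\mu_q\big[\|\mathbf A\|^2\big]_q\le\big[\|\mathbf A\mathbf g\|^2\big]_q .$$

On the right, condition on $\mathbf g$ and apply (3). By Lemma 1, $[\mathbf g^T\mathbf\Sigma\mathbf g]_q\le r+q-1$ and $\mu_q\ge2q/e$. Hence

$$\big[\|\mathbf A\|^2\big]_q\le\frac{(r+q-1)(M+q-1)}{M^2}\left(4+\frac{e\,(r+q-1)}{2q}\right).\tag{5}$$

**Step 3: The choice of $q$.** Put $\ell=\ln(1/\delta)$, $t=r/2+\ell=Mu$ and $q=\lceil t\rceil$. Then $q-1\le t\le q$ and $r+q-1\le3t-2\ell\le3q$. By Markov's inequality and (5), with probability at least $1-\delta$,

$$\|\mathbf A\|^2\le e^{\ell/q}\big[\|\mathbf A\|^2\big]_q\le e^{\ell/t}\Big(3-\frac{2\ell}t\Big)\Big(4+\frac{3e}2\Big)u(1+u).$$

The inequality $1+y\le e^y$ at $y=\frac12-x$ gives $e^x(3-2x)\le2\sqrt e$ for all $x$. Since $2\sqrt e\,(4+3e/2)=26.63\ldots<27$, this proves (2). $\square$

## Moments of Gaussian Vectors

We prove Lemma 1. After a rotation, $\mathbf C=\operatorname{diag}(c_i)$ with $0\le c_i\le1$. Integration by parts gives $\mathsf E\,z_if(\mathbf z)=c_i\,\mathsf E\,\partial_if(\mathbf z)$ for polynomials $f$. Taking $f=z_i\|\mathbf z\|^{2j}$ and summing over $i$, we obtain for every integer $j\ge0$

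$$\mathsf E\|\mathbf z\|^{2j+2}=\sum_ic_i\,\mathsf E\big(\|\mathbf z\|^{2j}+2j\,z_i^2\|\mathbf z\|^{2j-2}\big)\le(\operatorname{tr}\mathbf C+2j)\,\mathsf E\|\mathbf z\|^{2j}.$$

By induction and the inequality of arithmetic and geometric means,

$$\mathsf E\|\mathbf z\|^{2q}\le\prod_{j=0}^{q-1}(\operatorname{tr}\mathbf C+2j)\le(\operatorname{tr}\mathbf C+q-1)^q .$$

For a standard normal scalar the recursion is an equality, so $\mu_q^q=\prod_{j=0}^{q-1}(2j+1)$. Concavity of the logarithm gives $\ln(2j+1)\ge\frac12\int_{2j}^{2j+2}\ln s\,ds$. Summing over $j$ yields $q\ln\mu_q\ge q\ln(2q/e)$. $\square$
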